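\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,bm}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\bg}{\mathbf g}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bnu}{\bm\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Learning curves of coupled perceptrons\\ from a spherical triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the results of Boll\'e and Koz{\l}owski on on-line
learning in Ashkin-Teller perceptrons. Each output of such a network corresponds
to a polyhedral cone in three dimensions. When student and teacher are coupled,
the generalisation error is therefore the area of a spherical triangle, and the
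equations of motion for Hebbian, perceptron and Adatron learning follow in
elementary closed form from the faces of the cones. The decay laws are then
obtained by simple estimates. For Hebbian learning with a positive coupling field
we confirm the published exponents, but show that the error carries an additional
factor $\ln\alpha$, where $\alpha$ is the number of examples per input.
\end{abstract}

\section{Introduction}
A neural network that receives a stream of classified examples can gradually
infer the rule behind them. In the teacher--student description this rule is
itself a network, and progress is measured by the generalisation error, the
probability of a wrong answer to a fresh input. For large networks the process is
described by differential equations for a few order parameters
\cite{KC92,OK96,MC98}.

For the simple perceptron the error is proportional to an angle and the equations
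are elementary. Richer output rules, such as those of multi-class perceptrons
\cite{WRBM92,C22}, usually lead to multiple Gaussian integrals. Boll\'e and
Koz{\l}owski \cite{BK} treated the Ashkin-Teller (AT) perceptron \cite{BK01} in
this way. They considered two scenarios: in the first one AT perceptron learns
from another, and in the second the student and the teacher are the two branches
of a single AT perceptron. Their main result has three parts:
\begin{enumerate}
\item[(i)] the generalisation error in both scenarios, for arbitrary strengths of
the fields;
\item[(ii)] the explicit equations for the order parameters, for Hebbian learning
in the first scenario, where they are solved, and for Hebbian, perceptron and
Adatron learning in the second;
\item[(iii)] the asymptotic laws. In the first scenario the error decays with
exponent $-1/2$. In the second, with a positive coupling field, the error is
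quadratic in the angle between student and teacher, and under Hebbian learning
the angle and the error decay with exponents $-1/2$ and $-1$.
\end{enumerate}
The other exponents in \cite{BK} were found numerically. We know of no later
derivation of these results.

Here we prove (i)--(iii) starting, as in \cite{BK}, from the Gaussian local
fields and the standard averaged dynamics of the thermodynamic limit. We do not
integrate over the fields one at a time. We regard the set of fields producing a
given output as a cone, whose probability is a solid angle and whose moments are
sums over its faces. These facts are classical: the first rests on Girard's
formula for the area of a spherical triangle, and the second underlies the
formulas for truncated normal moments \cite{K53,T65}. Related geometry occurs in
the study of the maximum of four Gaussian variables \cite{SHL20}. What is new is
their use for the AT perceptron, where they remove every integral from the second
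scenario.

Part (iii) needs a correction. The exponents are right, but the pure power law
stated in appendix B of \cite{BK} is false, because a logarithm is missing. The
printed prefactor of the quadratic relation must also be changed. We prove the
corrected statements. In addition, we derive the decay exponents that were
previously known only numerically.

Section~\ref{model} defines the model and its cones. Parts (i) and (ii) are
obtained in sections~\ref{generr} and~\ref{dif}, and the decay laws are stated in
section~\ref{results}. Section~\ref{conclus} concludes. Appendices~\ref{explicit}
and~\ref{asympt} complete the proofs of (ii) and (iii), and appendix~\ref{other}
treats the additional exponents.

\section{The model and the learning scenarios}\label{model}
The AT perceptron has binary input vectors $\mathbf s$, $\bm\sigma$ and
$\{s_i\sigma_i\}$ of length $N$. Their projections on three coupling vectors
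$\bJ_r$, of norms $n_r$, are the local fields $h_r$. Put $x_r=\gamma_rh_r$, with
strengths $\gamma_r>0$. (A vanishing strength is reached in (i) and (ii) by
continuity.) The outputs $\Psi=(s,\sigma,s\sigma)$ are
\begin{equation}\label{map}
\Psi_r=\begin{cases}
\sgn(x_{r'}x_{r''})&\text{if }|x_r|<\min(|x_{r'}|,|x_{r''}|),\\
\sgn(x_r)&\text{otherwise,}
\end{cases}
\end{equation}
where $\{r,r',r''\}=\{1,2,3\}$. Ties have probability zero and are ignored. Since
$\Psi_1\Psi_2\Psi_3=1$, rule \eqref{map} says precisely that only the weakest
field may oppose its output, that is,
\begin{equation}\label{cones}
\Psi_rx_r+\Psi_{r'}x_{r'}>0\qquad\text{for all }r\ne r'.
\end{equation}
Each of the four outputs thus belongs to a cone with three faces. Reversing two
of the fields reverses the two corresponding components of $\Psi$.

\subsection{Learning scenario I}
Teacher ($T$) and student ($S$) are separate AT perceptrons. Learning is Hebbian:
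each example adds to $\bJ_r^S$ the $r$th input vector multiplied by $\Psi_r^T/N$.
For $N\to\infty$ the three pairs $(h_r^T,h_r^S)$ are independent. Each consists
of two standard Gaussian variables whose correlation is the normalised overlap
$\rho_r=\cos\theta_r$ of $\bJ_r^T$ and $\bJ_r^S$.

\subsection{Learning scenario II}
Now $\mathbf s=\bm\sigma$, the output $s$ is the student's, and $\sigma$ is the
teacher's. The vector $\bJ_2$ is fixed, $\bJ_3$ is redrawn at every step, and
$\bJ_1$ is increased by $F\sigma\mathbf s/N$, where
\[
F=1\ \ \text{(Hebbian)},\qquad
F=\one_{s\ne\sigma}\ \ \text{(perceptron)},\qquad
F=-(\sigma x_1+x_3)\one_{s\ne\sigma}\ \ \text{(Adatron)}.
\]
The fields $h_1,h_2$ are standard Gaussian with correlation $\rho=\cos\theta$,
and $\phi=\theta/\pi$ is the normalised angle. The coupling field $h_3$ is an
independent standard Gaussian variable, either unrestricted ($P_\pm$) or
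conditioned to be positive ($P_+$) or negative ($P_-$). Averages are written
$\av{\cdots}$. Since $P_\pm=(P_++P_-)/2$, any two of these cases determine the
third. We use two symmetries.
\begin{enumerate}
\item[(a)] Reversing $h_1,h_2$ preserves the distribution and leaves $F$,
$\sigma h_1$, $\sigma h_2$ unchanged. To average these quantities we may restrict
to $\sigma=1$ and double the result.
\item[(b)] Reversing $h_1,h_3$ reverses $s$, preserves $\sigma$, and turns $P_-$
at overlap $\rho$ into $P_+$ at overlap $-\rho$.
\end{enumerate}
Write $h_r=\bfe_r\cdot\bg$, where $\bg$ is a standard Gaussian vector in
$\mathbb R^3$, with expectation $\E$. The $\bfe_r$ are unit vectors with
$\bfe_1\cdot\bfe_2=\rho$ and $\bfe_3\perp\bfe_1,\bfe_2$. Put
$d_{rr'}=|\gamma_r\bfe_r+\gamma_{r'}\bfe_{r'}|$. With $\rho=0$ this notation also
describes the teacher of scenario I.

By \eqref{cones}, an error with $\sigma=1$ occurs on the cone
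\[
\cC_\pm=\{-x_1-x_3>0,\quad x_2-x_3>0,\quad x_2-x_1>0\}.
\]
For $x_3>0$ the last inequality follows from the first two, so for $P_+$ the
relevant cone is
\[
\cC_+=\{-x_1-x_3>0,\quad x_2-x_3>0,\quad x_3>0\}.
\]
Hence, for any $f$ invariant under (a),
\begin{equation}\label{mult}
\av{f\one_{s\ne\sigma}}=m\,\E(f\one_\cC),\qquad
(\cC,m)=(\cC_\pm,2)\ \text{for }P_\pm,\quad(\cC_+,4)\ \text{for }P_+.
\end{equation}
Let $\bnu_1,\bnu_2,\bnu_3$ be the inward unit normals of $\cC$, in the order of
the inequalities, and let $\ell_{ij}=\arccos(\bnu_i\cdot\bnu_j)$. Explicitly,
$\bnu_1=-(\gamma_1\bfe_1+\gamma_3\bfe_3)/d_{13}$ and
$\bnu_2=(\gamma_2\bfe_2-\gamma_3\bfe_3)/d_{23}$. The normal $\bnu_3$ is $\bfe_3$
for $\cC_+$ and points along $\gamma_2\bfe_2-\gamma_1\bfe_1$ for $\cC_\pm$.

\section{Generalisation error}\label{generr}
\subsection{Scenario I}
The indicator of agreement is $\frac14(1+\sum_r\Psi_r^T\Psi_r^S)$. To average
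$\Psi_r^T\Psi_r^S$, fix $x_r^T,x_r^S$, put $u=|x_r^T|$ and $v=|x_r^S|$, and
insert \eqref{map}. Terms that use the first line of \eqref{map} for one network
and the second line for the other are odd in $(x_{r'}^T,x_{r'}^S)$ and vanish.
The remaining terms factorise over $r'$ and $r''$, which gives
\begin{equation}\label{errI}
\eps_g=\frac34-\frac14\sum_{r=1}^3\Bigl\langle
\sgn(x_r^Tx_r^S)\bigl(1-2p_{r'}p_{r''}+K^+_{r'}K^+_{r''}\bigr)
+K^-_{r'}K^-_{r''}\Bigr\rangle,
\end{equation}
with
\[
p_j=\Pr(|x_j^T|>u),\qquad
K_j^\pm=2\Pr(x_j^T>u,\ x_j^S>v)\pm2\Pr(x_j^T>u,\ x_j^S<-v).
\]
The factor $2$ in \eqref{errI} collects two terms that are equal under the
exchange of $T$ and $S$. This is formula (19)--(21) of \cite{BK}.

\subsection{Scenario II}
The cone $\cC$ cuts from the unit sphere a triangle with angles $\pi-\ell_{ij}$.
By Girard's formula its area is $2\pi-\ell_{12}-\ell_{13}-\ell_{23}$, and
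$\eps_g$ is $m/(4\pi)$ times this area. For $\cC_+$ we have
$\ell_{r3}=\pi-\beta_r$, where $\beta_r=\arctan(\gamma_r/\gamma_3)$. Therefore
\begin{equation}\label{errII}
\eps_g^+(\rho)=\frac1\pi\Bigl[\beta_1+\beta_2-
\arccos\bigl(\cos\beta_1\cos\beta_2-\rho\sin\beta_1\sin\beta_2\bigr)\Bigr].
\end{equation}
Symmetry (b) gives the other two cases:
\begin{equation}\label{errother}
\eps_g^-(\rho)=1-\eps_g^+(-\rho),\qquad\eps_g^\pm=\tfrac12(\eps_g^++\eps_g^-).
\end{equation}
This proves (i). The argument of the arccosine in \eqref{errII} is
$\cos(\beta_1+\beta_2)+(1-\rho)\sin\beta_1\sin\beta_2$, with
$0<\beta_1+\beta_2<\pi$. Its first-order expansion is the quadratic relation in
(iii), for all strengths:
\begin{equation}\label{quad}
\eps_g^+=\frac{\pi\gamma_1\gamma_2}{2\gamma_3(\gamma_1+\gamma_2)}\,\phi^2
+O(\phi^4).
\end{equation}

\section{Order parameters and their evolution}\label{dif}
Let $\alpha$ be the number of examples divided by $N$, and let a dot denote
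$\dd/\dd\alpha$. In scenario II the norm $n=n_1$ and the overlap obey the
standard equations \cite{KC92,MC98}
\begin{equation}\label{ode}
\dot n=\av{F\sigma h_1}+\frac D{2n},\qquad
n\dot\rho=\av{F\sigma(h_2-\rho h_1)}-\frac{\rho D}{2n},\qquad D=\av{F^2}.
\end{equation}
Symmetry (a) gives $\av{F\sigma h_3}=0$, so we may write
$\av{F\sigma\bg}=A\bfe_1+B\bfe_2$. The two averages displayed in \eqref{ode} are
then $A+\rho B$ and $(1-\rho^2)B$. For the components $R=n\cos\theta$ and
$Q=n\sin\theta$ of the student, along and across the teacher, the equations
become
\begin{equation}\label{RQ}
\dot R=\rho A+B,\qquad \frac{\dd Q^2}{\dd\alpha}=D+2QA\sin\theta.
\end{equation}
Scenario I obeys the same equations for each $r$, with $F=1$ and with
$\sigma,h_1,h_2$ replaced by $\Psi_r^T,h_r^S,h_r^T$.

All the averages follow from one identity. The Gaussian density $p$ satisfies
$\nabla p=-\bg p$. For a polynomial $f$ and a polyhedral cone $\cC$, not
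necessarily convex, the divergence theorem therefore gives
\begin{equation}\label{gauss}
\E(f\bg\one_\cC)=\E(\nabla f\,\one_\cC)
+\sum_i\bnu_i\int_{\text{face }i}fp\,\dd S.
\end{equation}
In particular, if face $i$ has opening angle $\omega_i$, then
\begin{equation}\label{first}
\E(\bg\one_\cC)=(2\pi)^{-3/2}\sum_i\omega_i\bnu_i.
\end{equation}
For a cone with three faces, $\pi-\omega_k$ is the angle between
$\bnu_i\times\bnu_k$ and $\bnu_j\times\bnu_k$, so that
\begin{equation}\label{omega}
\cot\omega_k=\frac{\cos\ell_{ik}\cos\ell_{jk}-\cos\ell_{ij}}
{|\det(\bnu_1,\bnu_2,\bnu_3)|}.
\end{equation}
We also need the wedge $W=\{x_1+x_2=0,\ |x_1|<x_3\}$. In its plane, $x_1$ and
$x_3$ are independent with standard deviations $\gamma_1\gamma_2\sin\theta/d_{12}$
and $\gamma_3$. Its opening angle $2\chi$ and the angle $\omega_2$ of $\cC_+$ are
thus given by
\begin{equation}\label{angles}
\tan\chi=\frac{\gamma_3d_{12}}{\gamma_1\gamma_2\sin\theta},\qquad
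\cot\omega_2=\frac{\gamma_3(\gamma_2+\rho\gamma_1)}{\gamma_1d_{23}\sin\theta}.
\end{equation}
Below, $\kappa=(2/\pi)^{3/2}$.

In the first scenario $h_r^S-\rho_rh_r^T$ is independent of the teacher's fields.
Hence $A=0$ and $B=b_r:=\av{\Psi_r^Th_r^T}$. The four output cones contribute
equally to $b_r$. The faces of the cone $\Psi=(1,1,1)$ are $W$, with $\rho=0$,
and the two wedges obtained by permuting the indices. By \eqref{first},
\begin{equation}\label{br}
b_r=\kappa\gamma_r\Bigl(\frac{\chi_{rr'}}{d_{rr'}}
+\frac{\chi_{rr''}}{d_{rr''}}\Bigr),\qquad
\tan\chi_{rr'}=\frac{\gamma_{r''}d_{rr'}}{\gamma_r\gamma_{r'}},\qquad
d_{rr'}^2=\gamma_r^2+\gamma_{r'}^2.
\end{equation}

In the second scenario, consider Hebbian learning with $P_+$, for which $D=1$. By
\eqref{map}, $\sigma=1$ holds when $x_2$ exceeds $x_3$, $-x_1$ or $-x_3$,
according as $x_1<-x_3$, $|x_1|<x_3$ or $x_1>x_3$. The cone
$\{\sigma=1,\ x_3>0\}$ is therefore bounded by face 2 of $\cC_+$, the wedge $W$,
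the image of face 2 under (a), and a base in the plane $x_3=0$. Multiply
\eqref{first} by $4$ and discard the $\bfe_3$ component. The result is
\begin{equation}\label{hebb}
A^+=\kappa\gamma_1\frac{\chi}{d_{12}},\qquad
B^+=\kappa\gamma_2\Bigl(\frac{\chi}{d_{12}}+\frac{\omega_2}{d_{23}}\Bigr).
\end{equation}
By (b), $A^-(\rho)=-A^+(-\rho)$ and $B^-(\rho)=B^+(-\rho)$, and the values for
$P_\pm$ are the means. The perceptron and Adatron rules require one more
application of \eqref{gauss} each, given in appendix~\ref{explicit}.

\section{Results}\label{results}
We take any initial condition with positive norms and overlaps in $[0,1)$. The
sign $\sim$ means that the ratio tends to one as $\alpha\to\infty$.

\subsection{Scenario I}
Since $A=0$, equations \eqref{RQ} integrate at once:
\begin{equation}\label{solI}
R_r=R_r(0)+b_r\alpha,\qquad Q_r^2=Q_r(0)^2+\alpha.
\end{equation}
For $n_r(0)\to0$ this gives $\rho_r^2=b_r^2\alpha/(1+b_r^2\alpha)$, which is
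formula (36) of \cite{BK} with $a_r=\sqrt\pi\,b_r$. (The number $1.21635$ quoted
there for equal strengths is $a_r$ rather than $b_r$.) For equal strengths,
\eqref{cones} selects the largest projection on the four vertices of a regular
tetrahedron, which explains the agreement with the four-state Potts perceptron
noted in \cite{BK}. For all positive strengths, appendix~\ref{asympt} gives
\begin{equation}\label{decayI}
\eps_g\sim\frac2{\pi^2\sqrt\alpha}\sum_{r<r'}\frac{\chi_{rr'}}{d_{rr'}}
\sqrt{\frac{\gamma_r^2}{b_r^2}+\frac{\gamma_{r'}^2}{b_{r'}^2}}.
\end{equation}

\subsection{Scenario II}
As in \cite{BK}, the decay laws are given for $\gamma_1=\gamma_2=1$. We write
$\gamma=\gamma_3$ and $d=\sqrt{1+\gamma^2}$.

\subsubsection{The distributions $P_\pm$ and $P_-$}
Let $\lambda=\Pr(h_3<0)$, which is $1/2$ or $1$. By \eqref{errII} and
\eqref{errother}, the error decreases with $\rho$ to the positive value
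$\eps_\infty=(2\lambda/\pi)\arctan\gamma$ at $\rho=1$. Appendix~\ref{other} shows
that
\begin{equation}\label{decaypm}
\phi\sim\frac1{4\eps_\infty(1-\lambda+\lambda/d)\,\alpha}\quad\text{(Hebbian)},
\qquad
\phi\sim\frac1{\sqrt{4\pi\eps_\infty\alpha}}\quad\text{(perceptron)}.
\end{equation}
For the Adatron rule, $\phi$ stays bounded away from zero. The numerical
solutions in \cite{BK} indicate that it also converges; we do not prove this.

\subsubsection{The distribution $P_+$}
Relation \eqref{quad} reads $\eps_g^+=\pi\phi^2/(4\gamma)+O(\phi^4)$, so the
exponent of the error is always twice that of the angle. For Hebbian learning we
prove in appendix~\ref{asympt} that
\begin{equation}\label{main}
\phi\sim\sqrt{\frac{\ln\alpha}{2\pi\alpha}},\qquad
\eps_g^+\sim\frac{\ln\alpha}{8\gamma\alpha}.
\end{equation}
Thus $\ln\phi/\ln\alpha\to-1/2$ and $\ln\eps_g^+/\ln\alpha\to-1$, as asserted in
(iii), but $\alpha\eps_g^+$ has no finite limit.

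The disagreement with \cite{BK} is confined to the last steps of its appendix B.
The expansion of $u_{rr'}^+$ given there sums to our prefactor $\pi/(4\gamma)$,
and not to the printed $\pi^2/(4\sqrt2\,\gamma)$. The functions in its appendix A
have the limits $f_1\to\sqrt{2/\pi}$ and $f_3/(1-\rho^2)\to1/\sqrt{2\pi}$, the
same as our $A+\rho B$ and $B$. It is the ratio $1/2$ of these limits that
produces the logarithm. The effect is familiar from stochastic approximation at
the critical gain \cite{MR73}; see also \cite{LSS99} for annealed learning rates.

For the other two rules, appendix~\ref{other} gives
\begin{equation}\label{decayp}
\eps_g^+\sim\frac1{\sqrt{128\gamma\alpha}}\quad\text{(perceptron)},\qquad
\eps_g^+\sim\frac{2n_\infty^2}{(4n_\infty-1)\,\alpha}\quad\text{(Adatron)},
\end{equation}
where $n_\infty>1/4$ is the limit of the norm. The corresponding exponents of
$\phi$ are $-1/4$ and $-1/2$. All exponents in \eqref{decaypm} and
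\eqref{decayp} agree with the numerical ones of \cite{BK}.

\section{Conclusions}\label{conclus}
We have derived the generalisation errors and learning curves of the AT
perceptron from the geometry of its output cones. In the coupled scenario,
Girard's formula and the divergence theorem replace the more than a dozen
auxiliary functions of \cite{BK}, several of which are single or double
integrals. The resulting equations are simple enough to be analysed from any of
the above initial conditions.

Most qualitative conclusions of \cite{BK} are unchanged. The exception is Hebbian
learning with a positive coupling field, which is slower than Adatron learning by
a factor of order $\ln\alpha$. This may explain why that case was reported to be
numerically ambiguous.

\appendix
\section{The evolution of the order parameters for the perceptron and Adatron
rules}\label{explicit}
Take $(\cC,m)$ from \eqref{mult} and the angles $\omega_i$ from \eqref{omega}.
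Let $\Pi$ be the projection that discards the $\bfe_3$ component. For the
perceptron rule $F=1$ on $\cC$, so \eqref{first} gives
\begin{equation}\label{perc}
A\bfe_1+B\bfe_2=m(2\pi)^{-3/2}\,\Pi\sum_{i=1}^3\omega_i\bnu_i,\qquad D=\eps_g.
\end{equation}

For the Adatron rule $F=d_{13}\,\bnu_1\cdot\bg$ on $\cC$. Apply \eqref{gauss} to
$f=\bnu_1\cdot\bg$, which vanishes on face 1. On face $i=2,3$ use polar
coordinates $(z,\psi)$, with $\psi$ measured from the edge shared with face 1.
There $f=z\sin\psi\sin\ell_{1i}$, and the face integral is
$\sin\ell_{1i}(1-\cos\omega_i)/(4\pi)$. Hence
\begin{equation}\label{ada}
\begin{gathered}
\mathbf w:=m\,\E(F\bg\one_\cC)=d_{13}\Bigl[\eps_g\bnu_1+\frac m{4\pi}
\sum_{i=2,3}\sin\ell_{1i}\,(1-\cos\omega_i)\,\bnu_i\Bigr],\\
A\bfe_1+B\bfe_2=\Pi\mathbf w,\qquad D=d_{13}\,\bnu_1\cdot\mathbf w.
\end{gathered}
\end{equation}
These formulas cover $P_+$ and $P_\pm$, and thus $P_-$, for all strengths. This
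completes (ii).

The solutions of \eqref{RQ} exist for all $\alpha$ and keep $Q>0$. Indeed,
$\dot R$ and $A\sin\theta$ are the averages of $F\sigma$ against the standard
Gaussian variables $h_2$ and $(h_1-\rho h_2)/\sin\theta$. Both are therefore at
most $\sqrt D$ in modulus, and $D$ is bounded. This excludes blow-up, and also
gives
\begin{equation}\label{lower}
\frac{\dd Q^2}{\dd\alpha}\ge D-2Q\sqrt D\ge-Q^2.
\end{equation}

\section{The asymptotic form of the Hebbian solutions}\label{asympt}
\subsection{Scenario I}
The output can change only across the six planes $L=0$, where
$L=x_r\pm x_{r'}$. Such a form has opposite signs for teacher and student with
probability $\vartheta_{rr'}/\pi$, where
$\cos\vartheta_{rr'}=(\gamma_r^2\rho_r+\gamma_{r'}^2\rho_{r'})/d_{rr'}^2$. By
\eqref{solI}, $1-\rho_r\sim1/(2b_r^2\alpha)$, so
\[
\vartheta_{rr'}^2\sim\frac{\gamma_r^2/b_r^2+\gamma_{r'}^2/b_{r'}^2}
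{d_{rr'}^2\,\alpha}.
\]
Write the two field vectors as $\mathbf y\pm\mathbf z$, where $\mathbf y$ and
$\mathbf z$ are independent Gaussian vectors. The sign change is the event
$|L(\mathbf y)|<|L(\mathbf z)|$. Given this event, the mean of $|\mathbf z|$ is
$O(\E|\mathbf z|^2/\vartheta_{rr'})=O(\alpha^{-1/2})$. Consequently $\mathbf y$
tends in law to the standard Gaussian vector in the plane $L=0$. With conditional
probability tending to one, no other plane is crossed. The output then changes
exactly when the crossing lies in the wedge separating two output cones, which
occupies the fraction $\chi_{rr'}/\pi$ of the plane. Summing
$\vartheta_{rr'}\chi_{rr'}/\pi^2$ over the six planes proves \eqref{decayI}.

At $\gamma_3=0$ the probability of agreement is
$(1-\theta_1/\pi)(1-\theta_2/\pi)$, and at $\gamma_3=\infty$ it is
$(1-\vartheta_{12}/\pi)(1-\theta_3/\pi)$. The relevant $b_r$ remain positive, so
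the exponent is $-1/2$ in these cases too.

\subsection{Scenario II with $P_+$}\label{hebbproof}
Put $c=\cos(\theta/2)$ and $t=\sin(\theta/2)$. For $\gamma_1=\gamma_2=1$,
equations \eqref{angles} and \eqref{hebb} give $\tan\chi=\gamma/t$,
$\tan\omega_2=dt/(\gamma c)$ and
\begin{equation}\label{sym}
A^+=\frac{\kappa\chi}{2c},\qquad B^+=A^++\frac{\kappa\omega_2}d,\qquad
\dot R=\kappa\Bigl(c\chi+\frac{\omega_2}d\Bigr).
\end{equation}
On $0<\theta<\pi$, therefore, $B$ is bounded below by a positive constant, and
$\dot R$ lies between two positive constants. In particular, so does $R/\alpha$
for $\alpha\ge1$. By \eqref{RQ}, the quantity $Y=\tan^2\theta=Q^2/R^2$ satisfies
\begin{equation}\label{Y}
\dot Y+\frac{2B}R\,Y=\frac1{R^2}.
\end{equation}
Choose $0<\delta<1/2$ with $B/R\ge\delta/\alpha$ for $\alpha\ge1$. The derivative
of $\alpha^{2\delta}Y$ is then at most a constant times $\alpha^{2\delta-2}$,
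which is integrable. Hence $\theta=O(\alpha^{-\delta})$.

By \eqref{sym}, both $A$ and $B$ equal $(2\pi)^{-1/2}+O(\theta)$. It follows that
\[
R=\sqrt{2/\pi}\,\alpha+O(\alpha^{1-\delta}),\qquad
\frac{2B}R=\frac1\alpha+O(\alpha^{-1-\delta}).
\]
The integrating factor $\mu=\exp\int_1^\alpha(2B/R)$ of \eqref{Y} thus satisfies
$\mu\sim\mu_0\alpha$ for some $\mu_0>0$, and
\[
\frac{\dd(\mu Y)}{\dd\alpha}=\frac\mu{R^2}\sim\frac{\pi\mu_0}{2\alpha}.
\]
Integration gives $\theta^2\sim Y\sim\pi\ln\alpha/(2\alpha)$. With \eqref{quad}
this proves \eqref{main} and completes (iii).

\section{The exponents previously found numerically}\label{other}
This appendix is not needed for (i)--(iii). We keep the notation $c,t$ and use
the following observation. Suppose that $\dd Q^2/\dd\tau=1-2qQ$, with $q(\tau)$
between two positive constants. Then $Q$ also stays between two positive
constants. If $q\to q_0$ as $\tau\to\infty$, then $Q\to1/(2q_0)$, because outside
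any neighbourhood of this value $Q^2$ eventually moves towards it at a speed
bounded below.

For the two error-driven rules write $h_1=cU-tV$ and $h_2=cU+tV$, with $U,V$
independent and standard Gaussian. The errors with $\sigma=1$ form the event
$\{V>0,\ tV>c|U|+x_3\}$. Let $[\cdots]$ denote the average conditional on this
event, under which $U$ is symmetric. If $\lambda>0$, the event has positive
probability for every $\theta\in[0,\pi]$, and $[V]=\sqrt{2/\pi}$ at $\theta=0$.
For $P_+$, substitute $cU=tV\xi$ and $x_3=tV\eta$. The conditional density is
proportional to
\[
V^2\exp\Bigl\{-\frac{V^2}2\Bigl(1+\frac{t^2\xi^2}{c^2}
+\frac{t^2\eta^2}{\gamma^2}\Bigr)\Bigr\}
\qquad\text{on }V>0,\quad0<\eta<1-|\xi|.
\]
Up to errors $O(t^2)$ in the moments, $(\xi,\eta)$ is therefore uniform on the
triangle and independent of $V$, with
\begin{equation}\label{mom}
[V]=2\sqrt{2/\pi},\qquad[V^2]=3,\qquad[\eta]=\tfrac13,\qquad
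[\xi^2]=[\eta^2]=\tfrac16.
\end{equation}

\subsection{Hebbian learning with $\lambda>0$}
By (b), $B$ and $\dot R$ are mixtures of the expressions \eqref{sym} at $\theta$
and $\pi-\theta$. They obey the bounds used in appendix~\ref{hebbproof}, so
\eqref{Y} again gives $\theta\to0$. From \eqref{sym},
\[
\dot R\to\sqrt{2/\pi}\,(1-\lambda+\lambda/d),\qquad
-A\sin\theta\to\lambda\kappa\arctan\gamma=\sqrt{2/\pi}\,\eps_\infty.
\]
The observation above, applied to \eqref{RQ} at late times, gives
$Q\to\sqrt{\pi/8}/\eps_\infty$. Since $\theta\sim Q/R$, the first law in
\eqref{decaypm} follows.

\subsection{Perceptron learning}
Here $\av{F\sigma h_2}=-\av{F\sigma h_1}=t[V]\eps_g$, so \eqref{RQ} becomes
\[
\dot R=t[V]\eps_g,\qquad
\frac{\dd Q^2}{\dd\alpha}=\eps_g\bigl(1-2c[V]Q\bigr).
\]
Thus $R$ increases and $\theta\le\pi/2$. On this range $c[V]$ lies between
positive constants, and so does $Q$, by the observation with
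$\dd\tau=\eps_g\,\dd\alpha$. If $R$ were bounded, $\theta$ and hence $\dot R$
would be bounded away from zero, which is a contradiction. So $R\to\infty$, and
consequently $\theta\to0$ and $\tau\to\infty$. It follows that $[V]Q\to1/2$.
Since $2Rt\sim Q$, we obtain $\dd R^2/\dd\alpha\sim\eps_g/2$.

For $\lambda>0$ we have $Q^2\to\pi/8$ and $R^2\sim\eps_\infty\alpha/2$, which
gives the second law in \eqref{decaypm}. For $P_+$ we have $Q^2\to\pi/32$, so
$R^2\eps_g\to1/(128\gamma)$ by \eqref{quad}. Then $R^4\sim\alpha/(128\gamma)$,
which gives the first law in \eqref{decayp}.

\subsection{Adatron learning}
On the error event $F=tV-cU-x_3$. Suppose first that $\lambda>0$. Both $D$ and
\[
-\av{F\sigma h_1}=\eps_g\bigl[(tV-x_3)tV+c^2U^2\bigr]
\]
are continuous and positive on $[0,\pi]$. Hence $n$ is bounded above by
\eqref{ode}, and $Q$ is bounded away from zero by the first inequality in
\eqref{lower}. So $\sin\theta=Q/n$ is bounded away from zero.

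For $P_+$ we have $0<F<-h_1$ and $h_2>0$ on $\cC_+$. Thus $\dot R>0$ and
$\dot n\le D(1/(2n)-1)$, so that $0<R(1)\le R\le n\le\max(n(0),1/2)$ for
$\alpha\ge1$. Since $F=tV(1-\xi-\eta)$ and $h_{1,2}=tV(\xi\mp1)$, the moments
\eqref{mom} give
\[
\bigl(D,\ \av{F\sigma h_1},\ \av{F\sigma h_2}\bigr)
=t^2\eps_g\bigl(2,-\tfrac52,\tfrac32\bigr)+O(t^6),\qquad
\eps_g=\frac{t^2}{\pi\gamma}+O(t^4).
\]
With $\rho=1-2t^2$, equations \eqref{ode} now read
\begin{equation}\label{adaode}
\dot n=\frac{t^4}{\pi\gamma}\Bigl(\frac1n-\frac52+O(t^2)\Bigr),\qquad
\frac{\dd t^{-2}}{\dd\alpha}=\frac{4n-1}{2\pi\gamma n^2}+O(t^2).
\end{equation}
The ratio $\dot R/t^4$ is continuous and positive on $[0,\pi/2]$, and $R$ is
bounded, so $\int t^4\,\dd\alpha<\infty$. Hence $n$ tends to a limit $n_\infty$.
Then $\rho=R/n$ converges as well, and necessarily $t\to0$.

If $n_\infty\le1/4$, then \eqref{adaode} shows that $n$ is eventually increasing,
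and so smaller than $1/4$. The second equation in \eqref{adaode} then bounds
$\dd t^{-4}/\dd\alpha$ from above, which contradicts
$\int t^4\,\dd\alpha<\infty$. Therefore $n_\infty>1/4$, and integrating that
equation gives the second law in \eqref{decayp}.

\begin{thebibliography}{99}
\bibitem{KC92} Kinouchi O and Caticha N 1992 Optimal generalization in
perceptrons \emph{J. Phys. A: Math. Gen.} \textbf{25} 6243
\bibitem{OK96} Opper M and Kinzel W 1996 Statistical mechanics of generalization,
in \emph{Models of Neural Networks III} (New York: Springer)
\bibitem{MC98} Mace C W H and Coolen A C C 1998 Statistical mechanical analysis
of the dynamics of learning in perceptrons \emph{Stat. Comput.} \textbf{8} 55
\bibitem{WRBM92} Watkin T L H, Rau A, Boll\'e D and van Mourik J 1992 Learning
multi-class classification problems \emph{J. Physique I} \textbf{2} 167
\bibitem{C22} Cornacchia E, Mignacco F, Veiga R, Gerbelot C, Loureiro B and
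Zdeborov\'a L 2022 Learning curves for the multi-class teacher-student
perceptron, arXiv:2203.12094
\bibitem{BK} Boll\'e D and Koz{\l}owski P 2001 On-line learning and
generalisation in coupled perceptrons, arXiv:cond-mat/0111493 (equation numbers
refer to this version)
\bibitem{BK01} Boll\'e D and Koz{\l}owski P 2000 Optimal coloured perceptrons,
arXiv:cond-mat/0004173
\bibitem{K53} Kamat A R 1953 Incomplete and absolute moments of the multivariate
normal distribution with some applications \emph{Biometrika} \textbf{40} 20
\bibitem{T65} Tallis G M 1965 Plane truncation in normal populations
\emph{J. R. Stat. Soc. B} \textbf{27} 301
\bibitem{SHL20} Sun W, Hu Z-C and Lan G 2020 The 4-D Gaussian random vector
maximum conjecture and the 3-D simplex mean width conjecture, arXiv:2008.04827
\bibitem{MR73} Major P and R\'ev\'esz P 1973 A limit theorem for the
Robbins--Monro approximation \emph{Z. Wahrsch. verw. Gebiete} \textbf{27} 79
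\bibitem{LSS99} Leen T K, Schottky B and Saad D 1999 Optimal asymptotic learning
rate: macroscopic versus microscopic dynamics \emph{Phys. Rev. E} \textbf{59} 985
\end{thebibliography}
\end{document}
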